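# Permanent Unimodal Bias in Overparameterized Deep Linear Networks: A Sharp Sample Threshold Exponential in Fusion Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointly trained multimodal networks often pass through a phase in which they use only one modality. We determine how much data is needed for this phase to end. We study scalar-output deep linear networks trained by gradient flow on the square loss from initialization scale $\varepsilon\to0$. Each modality has a fixed-dimensional signal and isotropic noise features that greatly outnumber the $P$ samples. Suppose fusion occurs at layer $L_f\ge3$ and the unimodal phase would last a finite time $\tau$ with infinite data. We prove a sharp threshold $P_*\propto\tau^2\asymp\varepsilon^{-2(L_f-2)}$ and compute its constant. Below it, the first modality memorizes the training set and the second is never learned. At any fixed multiple of $P_*$ above one, the network converges to the optimal linear test error. For early fusion, any diverging sample size suffices. We verify the hypothesis for orthogonal initialization with unequal modality strengths, and for Gaussian initialization in several cases. We also prove a lower bound exponential in depth at every fixed $\varepsilon<1$, for a class of nonlinear late fusion networks with a dominant, overparameterized modality.

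## 1 Introduction

A network trained on two modalities can generalize worse than a network trained on one of them (Wang et al., 2020; Wu et al., 2022). Zhang, Latham and Saxe (2024) related this failure to architecture. They showed that a deep linear network learns one modality, waits, and then learns the other, and they calculated how the wait grows with the fusion depth. Their simulations of overparameterized two-layer networks showed overfitting during the wait, so that early stopping returns a unimodal model.

A delay can be overcome by training longer. The more serious question is statistical: when does the bias survive unlimited training, and how many samples does deep fusion cost?

We answer this by analyzing a race. While the second branch grows from its small initialization, the first branch starts to memorize the residual. Memorization enlarges the weights, which accelerates memorization. As a result the second branch receives only a finite total gradient, of order $\sqrt P$, over infinite time. It is learned if this total covers what it needs to escape, and otherwise it is never learned.

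Our contributions are as follows, in the high-dimensional model of Section 2 unless stated otherwise.

(i) For $L_f\ge3$, when one modality escapes first, we locate the sample threshold exactly. The final test error jumps there from the unimodal optimum to the multimodal optimum (Theorem 3).

(ii) Early fusion and unimodal networks need only $P\to\infty$. Fusion at layer two needs at most polylogarithmically many samples, for orthogonal initialization with zero input layers (Theorem 1).

(iii) We prove a non-asymptotic lower bound, exponential in depth, for a class of nonlinear late fusion networks. It holds on every dataset satisfying an explicit dominance condition and a Gram matrix condition (Theorem 4).

### 1.1 Related Work

The network and the notion of a unimodal phase come from Zhang et al. (2024). The closest rigorous result is that of Huang et al. (2022). They prove that a modality can be left unlearned at a polynomial stopping time in a shallow late fusion network. Neither work gives a sample threshold or its dependence on fusion depth.

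The idea that fitting the training set can starve a slower feature appears in Li et al. (2019), Pezeshki et al. (2021) and Allen-Zhu and Li (2023). Cao et al. (2022) locate a transition between signal learning and noise memorization in two-layer convolutional networks, up to logarithmic factors. There both competitors start small. Here memorization uses weights that the first modality has already enlarged, which is why depth enters the exponent.

Our data model is a standard setting for benign overfitting (Bartlett et al., 2020). Chatterji and Long (2023) show that fully connected deep linear networks can match the minimum-norm interpolant in this setting, and Theorem 1(a) is a baseline of that kind. Liu and Xia (2026) study benign overfitting under input fusion.

We use layer balancing and alignment (Du et al., 2018; Ji and Telgarsky, 2019), orthogonal initialization (Saxe et al., 2014), and monotonicity of normalized homogeneous objectives (Lyu and Li, 2020). Competition between dormant pathways is studied by Shi et al. (2022), Kunin et al. (2025) and Zhang et al. (2025). Excluding ties between escape times by independence also appears in Kumar (2026).

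## 2 Problem Setup

### 2.1 Multimodal Data

We observe $P$ independent samples of $(x_A,x_B,y)$, where $x_m=(s_m,\xi_m)$ for $m\in\{A,B\}$. The signal $s=(s_A,s_B)$ and the scalar label $y$ have a fixed joint law with finite second moments. The nuisance features $\xi_m\sim\mathcal N(0,\frac\kappa d I_d)$, with $\kappa>0$, are independent of everything else.

Let $\Sigma=\mathbb E[ss^\top]\succ0$, $e=(e_A,e_B)=\mathbb E[ys]$ and $\beta^*=\Sigma^{-1}e$. Let $\sigma_A^2,\sigma_B^2,\sigma_*^2$ be the least mean squared errors of linear prediction from $s_A$, $s_B$ and $s$. We assume that $\sigma_*>0$ and that $e_A,e_B,\beta^*_A,\beta^*_B$ are nonzero. Thus $\sigma_*<\min(\sigma_A,\sigma_B)$. Set
$$\mu=\|\Sigma_A^{-1}e_A\|,\qquad \tilde e=e_B-\Sigma_{BA}\Sigma_A^{-1}e_A\neq0 .$$

### 2.2 Multimodal Linear Network

The network has depth $L\ge2$, fusion layer $L_f$ and a fixed hidden width:
$$\hat y=q^\top\sum_{m}W_m^{L_f}\cdots W_m^1x_m=\sum_m w_m^\top x_m,\qquad q=(W^L\cdots W^{L_f+1})^\top .$$
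For late fusion, $L_f=L$ and $q=1$. Split $w_m=(\beta_m,h_m)$ into signal and nuisance parts. We write $\theta$ for all weights, $\theta_B$ for those of branch B, and $N_m$ for the nuisance columns of $W_m^1$. The *core* weights are all weights except $N_A,N_B$.

### 2.3 Gradient Flow Dynamics

Training follows $\dot\theta=-\nabla\frac12\langle(y-\hat y)^2\rangle$, where $\langle\cdot\rangle$ is the training average. The test error is
$$\mathcal E(t)=\mathbb E(y-\beta^\top s)^2+\kappa\|h\|^2/d .$$
We assume $\|\theta(0)\|=O(\varepsilon)$ and that the core of $\theta(0)/\varepsilon$ converges to some $\vartheta_0$. Two standard schemes satisfy this.

- **Gaussian.** Entries are independent $\mathcal N(0,\varepsilon^2/\text{fan-in})$.
- **Orthogonal.** Each matrix is $\varepsilon$ times a uniformly random matrix with orthonormal rows.

In both schemes we condition on the unscaled upper layers, and the input layers may instead be set to zero. In either case the input layers of $\vartheta_0$ vanish, because $d\to\infty$.

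In Sections 3 and 4, $\varepsilon\to0$, $P\to\infty$ and $d/P\to\infty$. Limits are in probability.

## 3 Shallow Fusion

**Theorem 1.** In each case below, the training loss tends to zero and the weights converge as $t\to\infty$.

(a) Use Gaussian or orthogonal initialization. If $L_f=1$, then $\mathcal E(\infty)\to\sigma_*^2$. A depth-$L$ network trained on modality $m$ alone has $\mathcal E(\infty)\to\sigma_m^2$.

(b) Use orthogonal initialization with zero input layers. If $L_f=2$ and $P/\log^4(1/\varepsilon)\to\infty$, then $\mathcal E(\infty)\to\sigma_*^2$.

Part (a) allows $P$ to grow arbitrarily slowly. Neither total depth nor overparameterization is an obstacle by itself.

## 4 Deep Fusion

From here on let $L_f\ge3$.

### 4.1 The Unimodal Phase

Near the origin, the rescaled core weights follow
$$\vartheta'=\nabla F(\vartheta),\qquad F=e_A^\top\beta_A+e_B^\top\beta_B,\qquad\vartheta(0)=\vartheta_0 .\tag{1}$$
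We say that **A leads** if this solution blows up in finite time while its B branch stays bounded. In that case the B branch has a limit $\Psi_0$, and $q/\|q\|$ has a limit $\bar q$ (Appendix B).

Once A has been learned, branch B follows
$$\Psi'=\nabla\tilde F(\Psi),\qquad \tilde F=\bar q^\top W_B^{L_f}\cdots W_B^1\tilde e,\qquad\Psi(0)=\Psi_0 .\tag{2}$$
Let $T\in(0,\infty]$ be the blow-up time of (2). Neither flow involves $\varepsilon$, $P$ or $d$.

Time in (2) corresponds to $\varepsilon^{L_f-2}\int\|q\|\,dt$, and $\|q\|=\mu^{1-L_f/L}$ on the infinite-data plateau. We therefore define the infinite-data duration of the unimodal phase as
$$\tau=T\,\mu^{L_f/L-1}\,\varepsilon^{2-L_f}.$$

**Proposition 2.**

(a) With orthogonal initialization, A leads and $T<\infty$ whenever $\|e_A\|>\|e_B\|$. If $\tilde e$ is a positive multiple of $e_B$, then
$$T=\frac{1-\|e_B\|/\|e_A\|}{\|\tilde e\|}\int_0^\infty(1+v^2)^{-(L_f-1)/2}\,dv .$$

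(b) With Gaussian initialization and late fusion, almost surely one modality leads. Call it A. Then $T<\infty$ if $e_B^\top\tilde e\ge0$, which holds for uncorrelated modalities.

(c) With Gaussian initialization and $L_f<L$, fix $\Sigma$ and $e_A$. For almost every draw, A leads and $T<\infty$ whenever $\|e_B\|$ is small enough.

In (a), $\tau$ has the dependence on data and scale found by Zhang et al. (2024).

### 4.2 The Sample Threshold

With $\mathrm B$ the Beta function, define
$$\boxed{\;P_*=\frac{\kappa\,\sigma_A^2\,\mu^{2-4/L}}{J^2}\,\tau^2,\qquad J=\frac{L_f-1}{2L}\,\mathrm B\!\left(\frac{L_f-2}{2L},\frac32\right).\;}$$

**Theorem 3.** Suppose $3\le L_f\le L$, A leads, and $P\varepsilon^{2(L_f-2)}$ has a finite limit. Read $P/P_*$ as zero if $T=\infty$.

(a) If $\lim P/P_*<1$, then
$$\sup_{t\ge0}\|\theta_B(t)\|=O(\varepsilon),\qquad\sup_{t\ge0}\|w_B(t)\|=O(\varepsilon^2).$$
Both $\mathcal E(\infty)$ and $\inf_t\mathcal E(t)$ tend to $\sigma_A^2$.

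(b) If $\lim P/P_*>1$, then $\mathcal E(\infty)\to\sigma_*^2$.

In both cases the training loss tends to zero and the weights converge as $t\to\infty$.

The square law has a simple origin. The residual has correlation $\sigma_A\sqrt{\kappa/P}$ with the nuisance features of A, whose branch is already of order one. Memorization therefore takes off after a time of order $\sqrt{P/\kappa}/\sigma_A$, and this competes with $\tau$.

Each further pre-fusion layer multiplies the threshold by order $\varepsilon^{-2}$. Post-fusion layers affect only its constant.

### 4.3 The Generalization Deficit

The leading modality can be nearly useless. Take uncorrelated centered scalars $s_A,s_B$ with variances $v^2$ and $1$, and let $y=2s_A/v^2+s_B+\text{noise}$. Then $e_A=2>1=e_B$, so A leads under orthogonal initialization.

Throughout $1\ll P\le0.99P_*$, the joint network has limiting excess error $1$, even with optimal stopping. A network trained on B alone has limiting excess error $4/v^2$, and early fusion has none. The superficial modality preference of Zhang et al. (2024) thus becomes permanent over this whole range.

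## 5 Nonlinear Networks at Fixed Scale

Fix any $L\ge3$ and $\varepsilon\in(0,1)$. Consider the late fusion network $f=f_A+f_B$ with
$$f_A=a^\top W^{L-1}\cdots W^2\phi(W^1x_A),\qquad\phi(z)=\max(z,\alpha z),\quad0<\alpha\le1 .$$
The branch $f_B$ is any bias-free, fully connected $L$-layer network with ReLU, leaky ReLU, tanh or linear activations. Widths are arbitrary.

Initially $W^1=0$, each $W^l$ with $2\le l<L$ is $\varepsilon$ times an orthogonal matrix, and $\|a\|=\varepsilon$. The layers of $f_B$ have operator norm at most $\varepsilon$, and its first layer at most $\varepsilon/\sqrt L$. All layers are trained. A gradient flow means any absolutely continuous solution of the backpropagation equations, with any subgradient at kinks.

Take any dataset with $\frac34\le\langle y^2\rangle\le1$, $\langle\|x_A\|^2\rangle\le1$ and $\langle\|x_B\|^2\rangle\le\chi^2$, where $\chi>0$. Let $\lambda$ be the least eigenvalue of the Gram matrix $(x_A^i\cdot x_A^j)_{ij}$, and let
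$$\gamma=\min_{\pi\in[\alpha,1]^P}\|\langle\pi\,y\,x_A\rangle\| .$$

**Theorem 4.** There is an absolute constant $c_0>0$ such that, if
$$\chi\le c_0\gamma\qquad\text{and}\qquad P\le\alpha^2\gamma\lambda\,L^{-3/2}\,\varepsilon^{-(L-2)},$$
then the training loss tends to zero and $|f_B(x_B)|\le4\varepsilon^L\|x_B\|$ at all times and on all inputs.

For $\alpha=1$, $\gamma$ is the norm of the input-output correlation of A. If some coordinate $s_A$ always has the sign of $y$, then $\gamma\ge\alpha\langle ys_A\rangle$. This covers heterogeneous targets such as $y\propto\operatorname{sign}(s_A)+\frac12\mathrm{XOR}(s_B)$.

For the data of Section 2, $\lambda\ge\kappa-o(1)$, so the bound is exponential in depth. It remains exponential if $\lambda$ decays polynomially in $P$.

By contrast, take a linear early fusion network with orthogonal initialization and zero input layers. It converges to the minimum-norm interpolant for every $L$ and $\varepsilon$ (Appendix E), so its sample requirement depends on neither.

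## 6 Discussion

### 6.1 Practical Insights

Below the threshold, training reaches zero loss without ever using B, and no choice of stopping time helps. Equalizing the two input-output correlations does not help Gaussian late fusion either, since one branch still leads by Proposition 2(b). In the linear model, fusing within the first two layers removes the exponential cost, under the initializations of Theorem 1.

### 6.2 Limitations

The lower bounds need a leading modality with enough features to interpolate. Theorem 3 does not treat $P/P_*\to1$ or $P/P_*\to\infty$, and Theorem 1(b) is not claimed to be sharp. Theorem 4 allows only one nonlinear layer in the dominant branch. All results concern gradient flow, and large steps can change the competition between pathways (Kim and Lee, 2026).

## References

- Allen-Zhu, Z., Li, Y. (2023). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR.
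- Bartlett, P., Long, P., Lugosi, G., Tsigler, A. (2020). Benign overfitting in linear regression. PNAS.
- Cao, Y., Chen, Z., Belkin, M., Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. NeurIPS.
- Chatterji, N., Long, P. (2023). Deep linear networks can benignly overfit when shallow ones do. JMLR.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces.
- Du, S., Hu, W., Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Huang, Y., Lin, J., Zhou, C., Yang, H., Huang, L. (2022). Modality competition. arXiv:2203.12221.
- Ji, Z., Telgarsky, M. (2019). Gradient descent aligns the layers of deep linear networks. ICLR.
- Kim, H.-S., Lee, S. (2026). Gradient descent with large step size restores symmetry in deep linear networks with multi-pathway. arXiv:2606.05219.
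- Kumar, A. (2026). Awakening of the Buddha: Subspace learning during population-loss plateaus. arXiv:2609.39408.
- Kunin, D., et al. (2025). Alternating gradient flows. arXiv:2506.06489.
- Li, Y., Wei, C., Ma, T. (2019). Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS.
- Liu, H., Xia, X. (2026). Benign overfitting under heterogeneous input fusion. arXiv:2610.09340.
- Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Pezeshki, M., et al. (2021). Gradient starvation. NeurIPS.
- Saxe, A., McClelland, J., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Shi, J., Shea-Brown, E., Buice, M. (2022). Learning dynamics of deep linear networks with multiple pathways. NeurIPS.
- Wang, W., Tran, D., Feiszli, M. (2020). What makes training multi-modal classification networks hard? CVPR.
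- Wu, N., Jastrzębski, S., Cho, K., Geras, K. (2022). Characterizing and overcoming the greedy nature of learning in multi-modal deep neural networks. ICML.
- Zhang, Y., Latham, P., Saxe, A. (2024). Understanding unimodal bias in multimodal deep linear networks. ICML; arXiv:2312.00935.
- Zhang, Y., Saxe, A., Latham, P. (2025). Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.

# Appendix

## A Balancing and Basic Estimates

Write $k=L_f$ and $\rho=\|\theta\|$. Weights carry the Frobenius norm. Vectors indexed by samples carry the root-mean-square norm. Let $S_m,\Xi_m$ be the signal and nuisance data matrices, and set
$$r=y-\hat y,\quad R=\|r\|,\quad g_m=\langle rx_m\rangle,\quad b_m=(W_m^k\cdots W_m^2)^\top q,\quad\eta=\sqrt{\kappa/P}.$$
Then $w_m=W_m^{1\top}b_m$ and $\dot W^1_m=b_mg_m^\top$.

The empirical second moments of $(s,y)$ converge by the law of large numbers. The singular values of a $P\times d$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt P+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, in operator norm,
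$$\Xi_m\Xi_m^\top/P=\eta^2(I+o(1)).\tag{3}$$
By passing to almost surely convergent subsequences, we may treat these facts as deterministic. Constants $c,C>0$ do not depend on $\varepsilon,P,d$ or time.

Attach unit vectors to the layers from the top down. Start with the scalar $1$ at the output. If a layer $W$ has output vector $n$, give it the input vector $n'=W^\top n/\|W^\top n\|$, chosen arbitrarily if $W^\top n=0$. The vectors $q$, $b_m$ and $w_m$ point along the corresponding unit vectors. Let $u_m=\|W_m^1\|$ and $u^2=u_A^2+u_B^2$.

**Lemma 5.** At all times, each layer of branch $m$ equals $u_mnn'^\top+O(\varepsilon)$, and each shared layer equals $unn'^\top+O(\varepsilon)$.

*Proof.* Differentiation shows that $W_+^\top W_+-WW^\top$ is conserved whenever $W_+$ lies directly above $W$. At the fusion layer, $WW^\top$ is replaced by the sum over both branches. These quantities are $O(\varepsilon^2)$.

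Suppose $W_+^\top W_+=a^2nn^\top+O(\varepsilon^2)$. This holds exactly for an output row. Conservation gives $(I-nn^\top)W=O(\varepsilon)$, also at the fusion layer, where both summands are positive semidefinite. With $a'=\|W^\top n\|$, we get
$$W=a'nn'^\top+O(\varepsilon),\qquad W^\top W=a'^2n'n'^\top+O(\varepsilon^2).$$
Moreover $a'^2=a^2+O(\varepsilon^2)$, or $a_A'^2+a_B'^2=a^2+O(\varepsilon^2)$ at the fusion layer. Induct downward and take traces at the input layers. ∎

Thus, with each factor correct to $O(\varepsilon)$,
$$\|q\|\approx u^{L-k},\qquad\|b_m\|\approx u^{L-k}u_m^{k-1},\qquad\|w_m\|\approx u^{L-k}u_m^k .\tag{4}$$
We use three consequences.

**(F1)** If $\rho\ge c$, then $u\asymp\rho$ and $\max_m\|b_m\|\asymp\rho^{L-1}$. The nuisance gradients and (3) give
$$-R\dot R=\|\dot\theta\|^2\ge c\,\eta^2\rho^{2L-2}R^2 .\tag{5}$$
At all times, $\|\dot N_m\|\le C\eta\rho^{L-1}R$.

**(F2)** If $N_A,N_B$ are bounded, so is $\rho$. Indeed $\|h\|\le C\rho^{L-1}$ and $\|\beta\|\le C(\|\hat y\|+\eta\|h\|)$, while $\|\hat y\|\le C$ and $\|w\|\ge c\rho^L$ for $\rho\ge1$. So from any bounded state, $\rho$ stays bounded and the $N_m$ change by $o(1)$ over any time $o(1/\eta)$.

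**(F3)** A positive lower bound on $\|w_m\|$ gives one on $\|b_m\|$. Use $w_m=W_m^{1\top}b_m$ if $u_m\le1$, and (4) otherwise.

We also need the hidden directions to move slowly. Suppose $\theta_B=O(\varepsilon)$ and $\rho/\varepsilon$ is large. Let $M^1,\dots,M^L$ be the layers on the path from $x_A$ to the output, with unit vectors $n_0,\dots,n_L$. For $j\ge2$, Lemma 5 shows that the component of $M^{j-1}\cdots M^1g_A$ orthogonal to $n_{j-1}$ is $O(\varepsilon\rho^{j-2}\|g_A\|)$. Hence
$$\dot M^j=a_jn_jn_{j-1}^\top+O\big(\varepsilon\rho^{L-2}\|g_A\|+\varepsilon^k\rho^{L-k-1}\big)$$
for scalars $a_j$. The last term is the contribution of branch B to a shared layer. The terms $a_jn_jn_{j-1}^\top$ only rescale the row $M^L\cdots M^{l+1}$. Therefore
$$\|\dot n_l\|\le C\big(\varepsilon\rho^{L-3}\|g_A\|+\varepsilon^k\rho^{L-k-2}\big),\qquad l\ge1 .\tag{6}$$

## B The First Transition

Along (1), homogeneity gives $(\|\vartheta\|^2)'=2LF$, and $F/\|\vartheta\|^L$ is nondecreasing. So the solution is unbounded exactly when $F$ becomes positive, and for $L\ge3$ it then blows up in finite time. The same holds for (2), with degree $k$.

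**Lemma 6.** Suppose $F$ becomes positive along (1). Then there is a time $t_1$ with $\rho(t_1)\le1$ and $R(t_1)^2\le\mathbb Ey^2-c$. In particular $\rho\ge c$ for all $t\ge t_1$.

If $k\ge3$ and A leads, then $\Psi_0,\bar q$ exist and $\theta_B=O(\varepsilon)$ on $[0,t_1]$. At time $t_1$, the core of $\theta_B/\varepsilon$ tends to $\Psi_0$, $q/\|q\|\to\bar q$, and $N_A\to0$.

*Proof.* Let $\hat F=\langle y\hat y\rangle$. Then $\dot\theta=\nabla\hat F+O(\rho^{2L-1})$, and $\nabla\hat F=\nabla F+o(1)$ on bounded sets. In the time $\varepsilon^{L-2}t$, the core of $\theta/\varepsilon$ therefore follows (1) up to any fixed norm $K$, while $N_m/\varepsilon$ changes by $o(1)$. For large $K$ we then have $\Gamma:=\hat F/\rho^L\ge\Gamma_0>0$, with $\Gamma_0$ independent of $K$.

Homogeneity gives
$$\dot\Gamma\ge-C\rho^{2L-2},\qquad\dot\rho\ge L\Gamma\rho^{L-1}-C\rho^{2L-1}.$$
While $\Gamma\ge\Gamma_0/2$ and $\rho$ is small, $\dot\rho\ge c\rho^{L-1}$ and $d\Gamma/d\rho\ge-C\rho^{L-1}$. These conditions thus persist until $\rho$ reaches a small constant. Call that time $t_1$. The loss bound follows from $R^2=\langle y^2\rangle-2\hat F+O(\rho^{2L})$. It keeps $\|\hat y\|$, and hence $\rho$, bounded below afterwards.

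Now suppose A leads. From $\rho\asymp K\varepsilon$ until $t_1$, and as long as $\theta_B=O(\varepsilon)$,
$$\Big\|\frac{d\theta_B}{d\rho}\Big\|\le C\|\theta_B\|^{k-1}\rho^{1-k},\qquad\Big\|\frac{dn_l}{d\rho}\Big\|\le\frac{C\varepsilon}{\rho^2},\qquad\Big\|\frac{dN_A}{d\rho}\Big\|\le C\eta .$$
The middle bound is (6). Since $k\ge3$, both $\theta_B/\varepsilon$ and the $n_l$ change by $O(1/K)$. For large $K$ this also preserves $\theta_B=O(\varepsilon)$.

The same estimates apply to (1), with $\varepsilon=1$ and no upper limit on the norm. So $\Psi_0$ and $\bar q$ exist and lie within $O(1/K)$ of the values at norm $K$. Let $\varepsilon\to0$ and then $K\to\infty$. ∎

## C Convergence With a Fixed Set of Modalities

Let $I=\{A\}$ or $\{A,B\}$. Call the flow **$I$-active** on an interval if $\|b_m\|\ge c$ there for all $m\in I$. For $I=\{A\}$ we also require $k\ge3$, $\theta_B=O(\varepsilon)$ and $\eta\ge c\varepsilon^{k-2}$, unless the network has no B branch.

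Let $\Pi$ project onto the columns of $S_I$. Put $\hat\sigma=\|\Pi^\perp y\|$, which tends to the optimal root error $\sigma_I$ for these modalities. The quantity $D=\hat\sigma-R$ is nondecreasing in time.

**Lemma 7.** Suppose $\rho(t')\le C$ and the flow is $I$-active on $[t',t'')$. There is $t_+=t'+O(\log(1/\eta))$ such that the following hold uniformly on $[t_+,t'')$.

(a) $-C\eta\le D\le C\eta\rho^L$ and $\rho^L\le C/\eta$.

(b) $\Pi r\to0$, $\beta_I\to\Sigma_I^{-1}e_I$ and $\mathcal E\to\sigma_I^2$.

If $t''=\infty$, then $R\to0$ and $\theta$ converges as $t\to\infty$. If $I=\{A,B\}$, activity on $[t',t'+\eta^{-1/2}]$ implies activity forever, possibly with a smaller constant.

*Proof.* Write $\hat y=S_I\beta_I+\Delta$. By (3) and the definition of activity,
$$\|\Delta\|\le C\eta\rho^L,\qquad\|\dot\Delta\|\le C\eta\rho^{L-1}\|\dot\theta\| .$$
Also,
$$R^2=\|\Pi r\|^2+\|\Pi^\perp(y-\Delta)\|^2,\qquad\|\dot\theta\|\ge c\|\Pi r\| .\tag{7}$$
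The inequality comes from the signal columns of the input layers.

*Part (a).* While $\rho$ is bounded, (7) gives $\frac d{dt}R^2\le-c(R^2-\hat\sigma^2-C\eta)$. By (F2), $D\ge-C\eta$ after a time $O(\log(1/\eta))$. This defines $t_+$. Equation (7) also gives $D\le\|\Delta\|$.

By (5), $\rho^{L-1}\|\dot\theta\|\le-C\dot R/\eta$. Integration gives $\rho^L\le C/\eta$ and finite path length. If $t''=\infty$, then $\theta$ converges, and (5) gives $R\to0$.

*Part (b).* Let $V=\|\Pi r\|^2$. Since $\eta\rho^{L-1}\le C\eta^{1/L}$, (7) gives
$$\dot V\le-2\|\dot\theta\|^2+C\eta^{1/L}\|\dot\theta\|\le-cV+C\eta^{2/L}.$$
As $V(t_+)=O(\eta)$, we get $\Pi r\to0$ uniformly.

Next we show $\Pi\Delta\to0$. If $B\notin I$, its whole output is at most $C\varepsilon^k\rho^{L-k}\le C\varepsilon^2$. For $m\in I$, integrate $\dot N_m=b_mr^\top\Xi_m/P$ and use $h_m=N_m^\top b_m$ and (3). This gives
$$\|\Pi\,\Xi_mh_m(t)\|\le C\eta^{1/L}+C\eta^{1+1/L}\int_{t_+}^t\rho^{L-1}\big(\|\Pi r\|+o(1)R\big).\tag{8}$$
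Part (a) implies $\rho^L\ge c(1+|D|/\eta)$. So, by (5),
$$\int\rho^{L-1}R\,dt\le\frac C{\eta^2}\int_{-C\eta}^{\hat\sigma}\Big(1+\frac{|D|}\eta\Big)^{1/L-1}dD\le C\eta^{-1-1/L}.$$
Fix $\delta>0$. The $o(1)R$ term and the times with $\|\Pi r\|\le\delta R$ contribute at most $C\delta+o(1)$ to (8). At all other times, (7) gives $-\dot R\ge c\delta\|\Pi r\|$, so these contribute at most $C\eta^{2/L}/\delta$. As $\delta$ is arbitrary, $\Pi\Delta\to0$.

Since $S_I\beta_I=\Pi y-\Pi r-\Pi\Delta$, the signal coefficients converge. The nuisance part of the test error is at most $C\rho^{2L}/d\le CP/d\to0$.

*Persistence.* For $I=\{A,B\}$, part (b) gives $\|w_m\|\ge\|\beta_m^*\|/2$ after $t_+$. By (F3), $\|b_m\|\ge c_1$, where $c_1$ does not depend on the activity constant. Take that constant below $c_1$. Since $t_+<t'+\eta^{-1/2}$, continuity shows that activity never ends. ∎

## D Proof of Theorem 3

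Let $p=\lim P\varepsilon^{2k-4}<\infty$. Then $\eta\ge c\varepsilon^{k-2}$.

### D.1 How Much Gradient Reaches the Second Branch?

For $z\ge0$, let $U(z)>0$ be the unique solution of $U^2-\mu^2U^{2-2L}=z^2$. It is smooth in $z$. Define
$$\varsigma(z)=\frac{\sqrt{p/\kappa}}{\sigma_A}\int_0^zU^{1-k}.$$
Integrate by parts and substitute $U=\mu^{1/L}x$, so that $z=U\sqrt{1-x^{-2L}}$:
$$\int_0^\infty U^{1-k}\,dz=(k-1)\mu^{\frac{2-k}L}\int_1^\infty x^{1-k}\sqrt{1-x^{-2L}}\,dx=\mu^{\frac{2-k}L}J .$$
The last step uses $x^{-2L}$ as the variable. Thus $\varsigma(\infty)<\infty$, and
$$\varsigma(\infty)/T=\lim\sqrt{P/P_*}.\tag{9}$$

**Lemma 8.** Fix $z_0>0$ with $\varsigma(z_0)<T$. There is a time $t_2$ such that, on $[t_1,t_2]$, the flow is $\{A\}$-active, $N_B/\varepsilon$ changes by $o(1)$, and the core of $\theta_B/\varepsilon$ stays within $o(1)$ of $\Psi([0,\varsigma(z_0)])$. At $t_2$, this core tends to $\Psi(\varsigma(z_0))$, $\|N_A\|\to z_0$, and $q/\|q\|\to\bar q$.

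*Proof.* Use the slow time $\tilde t=\eta\sigma_A(t-t_1)$. Let $z$ solve $dz/d\tilde t=U(z)^{L-1}$ with $z(0)=0$. Let $t_2$ be the time at which $z=z_0$.

Stop earlier if $\|N_A\|$ reaches $z_0+1$, or if $\|\theta_B\|/\varepsilon$ exceeds by one the bound implied by the claim. Until then, $\rho$ is bounded by (F2). The flow is $\{A\}$-active, because $\rho\ge c$ and $\theta_B=O(\varepsilon)$.

Apply Lemma 7 with $t'=t_1$. On $[t_1,t_+]$, the quantities $\tilde t$, $N_A$ and $\theta_B/\varepsilon$ change by $o(1)$. Afterwards,
$$\beta_A=\Sigma_A^{-1}e_A+o(1),\qquad r=\Pi^\perp y+o(1),\qquad|D|\le C\eta .$$

*The hidden directions are frozen.* After $t_+$, we have $\int\|\dot\theta\|^2\le C\eta$ over a time $O(1/\eta)$. By Cauchy–Schwarz the path length is $O(1)$. On $[t_1,t_+]$ it is $O(\sqrt{\log(1/\varepsilon)})$. Since $\|g_A\|\le C\|\dot\theta\|$, (6) bounds the total motion of each $n_l$ by
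$$C\varepsilon\sqrt{\log(1/\varepsilon)}+C\varepsilon^k/\eta=o(1).$$

*Branch A memorizes.* Let $\nu$ be the unit vector along $\Xi_A^\top\Pi^\perp y$. By (3), the nuisance part of $g_A$ is $\eta\sigma_A(\nu+o(1))$. Therefore
$$N_A=\tilde z\,n_1\nu^\top+o(1),\qquad\tilde z=\int u^{L-1}d\tilde t,\qquad\|h_A\|=\tilde zu^{L-1}+o(1).$$
By (4), the identity $\|w_A\|^2=\|\beta_A\|^2+\|h_A\|^2$ becomes
$$u^{2L}=\mu^2+\tilde z^2u^{2L-2}+o(1).$$
So $u=U(\tilde z)+o(1)$, and Grönwall's inequality gives $\tilde z=z+o(1)$.

*Branch B advances.* We have $g_B=(\tilde e,0)+o(1)$. Hence $\psi=\theta_B/\varepsilon$ satisfies
$$\dot\psi=\varepsilon^{k-2}\|q\|\big(\nabla\tilde F(\psi)+o(1)\big),$$
where $\tilde F$ ignores the nuisance columns. Its clock is
$$\varepsilon^{k-2}\int\|q\|\,dt=\frac{\varepsilon^{k-2}}{\eta\sigma_A}\int U^{L-k}d\tilde t+o(1)=\varsigma(z)+o(1).$$
Continuous dependence for (2) gives the claimed trajectory. These limits rule out both early stops. ∎

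### D.2 Below the Threshold

By (9), $\varsigma(\infty)<T$. So Lemma 8 applies for every $z_0$, and it gives $\|\theta_B\|\le K\varepsilon$ up to $t_2$ with $K$ independent of $z_0$. All constants in this subsection are independent of $z_0$.

By (F1), $\dot D\ge c\eta\|\dot N_A\|$. Since $D(t_+)\ge-C\eta$ and $N_A(t_+)\to0$,
$$D(t_2)\ge\eta(cz_0-C).$$

After $t_2$, the flow is $\{A\}$-active as long as $\|\theta_B\|\le(K+1)\varepsilon$. On that interval, (5) and $\rho^L\ge cD/\eta$ give
$$\int\rho^{L-k}R\,dt\le\frac C{\eta^2}\int_{D(t_2)}^\infty\Big(\frac D\eta\Big)^{-1-\frac{k-2}L}dD\le\frac C\eta(cz_0-C)^{-\frac{k-2}L}.$$
Also $\|\dot\theta_B\|\le C\varepsilon^{k-1}\rho^{L-k}R$ there. So $\theta_B/\varepsilon$ moves by at most $C(cz_0-C)^{-(k-2)/L}$. Choose $z_0$ to make this less than $1/2$. Then the interval never ends.

Lemma 7 now gives convergence, zero training loss and $\mathcal E(\infty)\to\sigma_A^2$. It also gives $\|w_B\|\le C\varepsilon^k/\eta\le C\varepsilon^2$ at all times. Since $\beta_B\to0$ uniformly, $\inf_t\mathcal E(t)\ge\sigma_A^2-o(1)$. This proves (a).

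### D.3 Above the Threshold

Now $p>0$, so $\eta\asymp\varepsilon^{k-2}$. By (9), $\varsigma(z_B)=T$ for some $z_B\in(0,\infty)$. Take $z_0\in(z_B/2,z_B)$ close to $z_B$. Then $K=\|\Psi(\varsigma(z_0))\|$ is large and $\tilde F\ge cK^k$ at that point. The constants below are independent of $K$.

Run the flow from $t_2$ until $\|\theta_B\|$ reaches a small constant $\zeta$, or until $N_A$ has moved by $z_B/4$. On this interval $c\le\rho\le C$. Take $I=\{A\}$ in the identity in (7). We have $R\le\hat\sigma+C\eta$ and $\|\Delta\|\le C(\eta+\zeta^k)$, so
$$r=\Pi^\perp y+O\big(\sqrt{\eta+\zeta^k}\big).$$
Fix $\zeta$ so small that $g_B^\top(\tilde e,0)\ge\|\tilde e\|^2/2$.

Let $v=W_B^1(\tilde e,0)/\|\tilde e\|$. At $t_2$, the bound on $\tilde F$ shows that the component of $v$ along $b_B$ is at least $cK\varepsilon$. By Lemma 5, its component orthogonal to $b_B$ is always $O(\varepsilon)$. For large $K$, continuity then gives $v^\top b_B\ge\frac12\|v\|\|b_B\|$ as long as $\|v\|\ge cK\varepsilon/2$. Consequently
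$$\frac d{dt}\|v\|\ge c\|b_B\|\ge c\|v\|^{k-1},$$
which preserves that condition.

The interval therefore has length at most $C(K\varepsilon)^{2-k}$. During it, $N_A$ moves by at most $CK^{2-k}$. For large $K$ it must end with $\|\theta_B\|=\zeta$ and $\|N_A\|\ge z_B/5$. Call this time $t'$.

While $\|\theta_B\|$ crosses from $\zeta/2$ to $\zeta$, we have $\|\dot\theta\|\ge\|b_B\|\|g_B\|\ge c\zeta^{k-1}$. The loss thus drops by at least $c\zeta^k$, and
$$R(t')^2\le\sigma_A^2-c\zeta^k+o(1).$$
On $[t',t'+\eta^{-1/2}]$, the nuisance output is $o(1)$ by (F2). So this loss forces $\|\beta_B\|\ge c$. Also $u_A\ge\|N_A\|\ge z_B/6$ there. By (F3) and (4), the flow is $\{A,B\}$-active on this interval. Lemma 7 proves (b). ∎

## E Initializations and Shallow Fusion

### E.1 An Exact Reduction

Take orthogonal initialization with zero input layers, and freeze the upper unit vectors at their initial values. Each upper layer satisfies $W(0)n'=\varepsilon n$ and $W(0)^\top n=\varepsilon n'$. Hence the family
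$$W_m^1=n_{m,1}v_m^\top,\qquad W=W(0)+(a_W-\varepsilon)nn'^\top$$
is invariant under the flow. The conservation laws give $a_W^2=\varepsilon^2+\|v_m\|^2$ in branch $m$. In shared layers they give $a_W^2=\varepsilon^2+\|v\|^2$, where $v=(v_A,v_B)$. Therefore
$$\dot v_m=\|b_m\|\,g_m,\qquad\|b_m\|=(\varepsilon^2+\|v\|^2)^{\frac{L-k}2}(\varepsilon^2+\|v_m\|^2)^{\frac{k-1}2}.\tag{10}$$

For $k=1$, the predictor stays in the span of the inputs and $\|b_m\|\ge\varepsilon^{L-1}$. If the Gram matrix is invertible, the loss decays exponentially. The limit is then the minimum-norm interpolant, as claimed in Section 5.

### E.2 Proof of Proposition 2

(a) Apply (10) to (1), with $\varepsilon=1$ and $g_m=e_m$. Let $G(x)=\int_0^x(1+v^2)^{-(k-1)/2}dv$, so that $G(\infty)<\infty$. Each $v_m$ points along $e_m$, and
$$G(\|v_m\|)=\|e_m\|\int\|q\|\,dt,\qquad\|q\|\ge1 .$$
So A blows up in finite time. Meanwhile $v_B$ tends to a finite $v_0$ with $G(\|v_0\|)=G(\infty)\|e_B\|/\|e_A\|$. Under (2), $v_B$ moves along $v_0+x\tilde e$. Thus
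$$T=\int_0^\infty(1+\|v_0+x\tilde e\|^2)^{-(k-1)/2}dx<\infty .$$
The stated formula is the parallel case.

(b) The two branches of (1) decouple. Each objective starts at zero with nonzero gradient, so each branch blows up in finite time. Multiplying a branch's initial weights by $a>0$ multiplies its blow-up time by $a^{2-L}$. The branches are independent, and the radius of each has a density given its direction. So the two times differ almost surely.

When A blows up, $\beta_B$ is a positive multiple of $e_B$, because every row of $W_B^1$ is a multiple of $e_B^\top$. If $e_B^\top\tilde e\ge0$, then $\tilde F(\Psi_0)\ge0$ and $\nabla\tilde F(\Psi_0)\ne0$. Hence $T<\infty$.

(c) For $e_B=0$, branch B is frozen in (1) and A leads. Use continuous dependence up to norm $K$, followed by the $O(1/K)$ estimates of Lemma 6. This shows that A still leads for small $e_B$, and that $(\Psi_0,\bar q)$ is continuous at $e_B=0$.

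At $e_B=0$, the input layer of $\Psi_0$ is zero and its upper layers are invertible. So $\tilde F$ becomes positive along (2), for every direction of $\tilde e$. This property is open and the set of directions is compact. It therefore persists for small $e_B$. ∎

### E.3 Proof of Theorem 1

In every case $F(\vartheta_0)=0$ and $\nabla F(\vartheta_0)\ne0$, so Lemma 6 applies.

(a) For $k=1$, we have $b_A=b_B=q$, and $\|q\|\ge c$ after $t_1$. For a unimodal network, $\|b_m\|\ge c$ after $t_1$. Apply Lemma 7 with $t''=\infty$.

(b) Fix $\delta>0$ with $\sigma_*^2+\delta<\min_m\sigma_m^2$. We work over a time $O(\log^2(1/\varepsilon))=o(1/\eta)$ after $t_1$, so $c\le\rho\le C$. While $R^2\ge\sigma_*^2+\delta$, (7) shows that some $\|g_m\|\ge c$.

Consider a window that starts at such a time, and let $\hat g$ be the initial direction of $g_m$. Suppose $\theta$ moves by less than a small constant during the window. By (10), $a=v_m^\top\hat g$ then satisfies $\dot a\ge c\sqrt{\varepsilon^2+a^2}$. Since $a$ is bounded, the window is shorter than $\ell=C\log(1/\varepsilon)$.

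So in each window of length $\ell$, the weights move by a constant. By Cauchy–Schwarz, the loss drops by $c/\ell$. After $O(\ell)$ windows, $R^2<\sigma_*^2+\delta$.

By (F2), this forces both $\|\beta_m\|\ge c$ for a further time $\eta^{-1/2}$. Apply (F3) and Lemma 7. ∎

## F Proof of Theorem 4

Constants here are absolute. An absolutely continuous function has derivative zero almost everywhere on its zero set. So the chain rule and the identity $-R\dot R=\|\dot\theta\|^2$ hold almost everywhere, for any choice of subgradients. Here $r=y-f$ and $R=\|r\|$.

### F.1 How Much Gradient Does Branch B Need?

Consider the interval on which
$$\int_0^tR\le Q:=\frac{\varepsilon^{2-L}}{6\chi\sqrt L}.$$
Each layer of B moves, in operator norm, at speed at most $\chi R$ times the product of the other layers' norms.

While the upper layers have norm at most $\varepsilon(1+1/L)$, the first has norm at most $1.46\,\varepsilon/\sqrt L$. Each upper layer then moves by at most $0.67\,\varepsilon/L$. So both bounds hold throughout the interval, and
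$$|f_B(x_B)|\le4\varepsilon^L\|x_B\|/\sqrt L,\qquad\|f_B\|\le\omega:=4\chi\varepsilon^L/\sqrt L .$$
Take $c_0\le1/144$, so that $\omega\le\gamma/36$ and $R\le2$. We will show that on this interval
$$\int R\,dt\le\frac{C\varepsilon^{2-L}}{\gamma\sqrt L}.\tag{11}$$
For small $c_0$ this is less than $Q$, so the interval never ends. Since $R$ is monotone and integrable, $R\to0$. Thus (11) proves the theorem.

### F.2 How Much Does Branch A Leave?

Let $b=(a^\top W^{L-1}\cdots W^2)^\top$ and $u=\|a\|$. By homogeneity,
$$\tfrac d{dt}u^2=2\langle rf_A\rangle,\qquad u^2=\varepsilon^2+\|W^1\|^2 .$$
The square layers are exactly balanced. With $M=W^{L-1}W^{L-1\top}$, conservation gives
$$M=aa^\top+\varepsilon^2I-a(0)a(0)^\top\succeq aa^\top .$$
By Jensen's inequality, $\|b\|^2=a^\top M^{L-2}a\ge u^{2L-2}$. Also $\|f_A\|\le u\|b\|$. Therefore
$$\|b\|\ge u^{L-1}\ge\varepsilon^{L-1},\qquad\|b\|\ge\min(1,\|f_A\|).\tag{12}$$

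Set $E=\frac12(\langle y^2\rangle-R^2)-3\omega$ and $\Lambda=\alpha^2\lambda/P\le1$. Then $E$ is nondecreasing, $E(0)\ge-5\omega$ and $E\le\frac12$. Expanding the loss gives
$$\langle rf_A\rangle\ge E-\|f_A\|^2,\qquad\|f_A\|\ge E .\tag{13}$$

Row $j$ of $\dot W^1$ is $b_j\langle\pi^jrx_A\rangle$ for some $\pi^j\in[\alpha,1]^P$. Call a time *small* if $\|f\|\le\gamma/2$. Then
$$\dot E\ge\Lambda\|b\|^2R^2\ \text{ at all times},\qquad\dot E\ge\gamma^2\|b\|^2/4\ \text{ at small times}.\tag{14}$$

At times that are not small, $\|b\|\ge\gamma/4$ by (12). So $-\dot R\ge\Lambda\gamma^2R/16$, and these times contribute at most $32/(\Lambda\gamma^2)$ to $\int R$. It remains to bound the total length of the small times. We split them into three stages.

**Stage 1: $E<0$.** By (12) and (14), the length is at most
$$\frac{20\omega}{\gamma^2\varepsilon^{2L-2}}\le\frac{C\varepsilon^{2-L}}{\gamma\sqrt L}.$$

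**Stage 2: $0\le E\le\Lambda/(8L)$.** Here $R^2\ge\frac12$, so (14) gives $\|f_A\|^2\le2u^2\dot E/\Lambda$. Put $Y=u^2\exp(4E/\Lambda)\ge\varepsilon^2$. By (13), $\dot Y\ge2E\ge0$. At small times, (12) and (14) give $\dot E\ge\gamma^2Y^{L-1}/8$.

Count only small times, and compare with the cooperative system obtained by taking equalities and starting from $(Y,E)=(\varepsilon^2,0)$. Its solution satisfies $Y'^2=\gamma^2(Y^L-\varepsilon^{2L})/(2L)$. Both of its coordinates blow up at time
$$\frac{\sqrt{2L}}\gamma\,\varepsilon^{2-L}\int_1^\infty\frac{dx}{\sqrt{x^L-1}}=\frac{\sqrt2\,\varepsilon^{2-L}}{\gamma\sqrt L}\,\mathrm B\!\left(\tfrac12-\tfrac1L,\tfrac12\right)\le\frac{C\varepsilon^{2-L}}{\gamma\sqrt L}.$$
This bounds the length of the small times in Stage 2.

**Stage 3: $E>\Lambda/(8L)$.** By (12)–(14), $\dot E\ge\gamma^2E^2/4$ at small times. Their length is at most $32L/(\Lambda\gamma^2)$.

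The hypothesis on $P$ says exactly that $L/(\Lambda\gamma^2)\le\varepsilon^{2-L}/(\gamma\sqrt L)$. Adding the four contributions and using $R\le2$ proves (11). ∎
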